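# A short pathwise convergence proof for stochastic semisupervised clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the semisupervised clustering model of Sinkkonen and Kaski (2002), a data point $\mathbf{x}\in\mathbb{R}^n$ comes with a class $c\in\{c_1,\ldots,c_{N_c}\}$, and $N$ soft clusters are fitted by minimizing

$$C(\boldsymbol{\theta})=\sum_j\int y_j(\mathbf{x})\,D\big(p(c|\mathbf{x}),\boldsymbol{\psi}_j\big)\,p(\mathbf{x})\,d\mathbf{x}\ \ge 0 . \tag{1}$$

Here $y_j$ is the membership function of cluster $j$, $\boldsymbol{\psi}_j$ is its prototype distribution, and $D$ is the Kullback-Leibler divergence.

This note gives a shorter proof of the convergence theorem of Kaski (2000) for the on-line algorithm that minimizes (1). The original proof follows Bottou (1998). It estimates the expected increments of the squared parameters, the cost and the squared gradient, and applies a quasi-martingale theorem to each. Bonnabel (2013) uses the same scheme on manifolds and Wu (2026) weakens its smoothness assumption; their basic theorems assume bounded stochastic gradients and iterates in a fixed compact set.

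The shortest alternative I know has four ingredients: a supermartingale that confines the iterates, the theorem of Robbins and Siegmund (1971) for the cost, martingale convergence for the noise, and a lemma of Orabona (2020) for the gradient. That lemma simplifies Bertsekas and Tsitsiklis (2000) and is proved by contradiction, by following the crossings of the gradient between two levels (see also Li and Milzarek, 2022; Cortild et al., 2026, Lemma A.3). The proof below keeps only martingale convergence. The other three ingredients become an induction, a telescoping sum and one inequality, each applied to a single run of the algorithm. The devices are classical and are credited where they appear; the contribution is the shorter argument.

The parameters are $\boldsymbol{\theta}=(\boldsymbol{\theta}_1,\ldots,\boldsymbol{\theta}_N,\boldsymbol{\gamma}_1,\ldots,\boldsymbol{\gamma}_N)$, with $\boldsymbol{\theta}_l\in\mathbb{R}^n\setminus\{0\}$ and $\boldsymbol{\gamma}_l\in\mathbb{R}^{N_c}$. For a fixed $\kappa>0$,

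$$f_l=\kappa\frac{\mathbf{x}^T\boldsymbol{\theta}_l}{\|\boldsymbol{\theta}_l\|},\qquad y_l=\frac{e^{f_l}}{\sum_j e^{f_j}},\qquad \psi_{lm}=\frac{e^{\gamma_{lm}}}{\sum_k e^{\gamma_{lk}}} .$$

Let $i$ be the index of the observed class. Up to an additive constant, $C$ is the expectation of $Q=-\sum_j y_j\log\psi_{ji}$.

Two conditions are placed on the data. For some $\epsilon>0$ and all $l$, $m$ and $\boldsymbol{\theta}$,

$$\int y_l(\mathbf{x})\,p(c_m,\mathbf{x})\,d\mathbf{x}>\epsilon,\qquad\text{and}\qquad E\|\mathbf{x}\|^2<\infty . \tag{2}$$

The first is the hypothesis stated by Kaski (2000). The second is implicit there, since that proof takes the stochastic gradients to be bounded and uses their second moment.[^1] It holds in particular for data on the unit sphere.

At step $t$ the algorithm draws a fresh pair $(\mathbf{x},c_i)$, independently of the past. It then picks two clusters $J$ and $L$ independently, each with probabilities $y_1(\mathbf{x}),\ldots,y_N(\mathbf{x})$. (In the original formulation two uniform variables $r$ and $s$ make these choices.) The vector $\mathbf{h}(t)$ is zero outside the blocks belonging to $\boldsymbol{\theta}_L$ and $\boldsymbol{\gamma}_L$, which are

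$$\mathbf{h}^{L}=\frac{\partial f_L}{\partial\boldsymbol{\theta}_L}\log\frac{\psi_{Ji}}{\psi_{Li}}\qquad\text{and}\qquad\mathbf{h}^{N+L}=\boldsymbol{\psi}_L-\mathbf{e}_i , \tag{3}$$

with $\mathbf{e}_i$ the $i$th unit vector. The update is

$$\boldsymbol{\theta}(t+1)=\boldsymbol{\theta}(t)-\alpha(t)\mathbf{h}(t)+\mathbf{g}(t), \tag{4}$$

where the correction $\mathbf{g}(t)$ rescales $\boldsymbol{\theta}_L$ to unit length. The starting point is arbitrary, with all $\|\boldsymbol{\theta}_l(1)\|=1$. The step sizes may depend on the past and satisfy

$$\alpha(t)\ge0,\qquad\sum_t\alpha(t)=\infty,\qquad\sum_t\alpha^2(t)<\infty . \tag{5}$$

The theorem has four parts, proved in order in Sections 2 to 5.

**Theorem.** *Under (2) and (5), the following hold for the algorithm (4).*

*(i) With probability one, $\boldsymbol{\theta}(t)$ is bounded.*

*(ii) Given the past, the mean of $\mathbf{h}(t)$ is $\nabla C(\boldsymbol{\theta}(t))$, and $\mathbf{g}(t)$ does not change the cost.*

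*(iii) With probability one, $C(\boldsymbol{\theta}(t))$ converges.*

*(iv) With probability one, $\nabla C(\boldsymbol{\theta}(t))\to0$.*

## 2 The parameters stay bounded

Let $E_t$ denote expectation given everything known before step $t$. The only limit theorem of probability used is that a martingale bounded in $L^2$ converges with probability one (Williams, 1991, Theorem 12.1). It is needed in a standard local form.

**Lemma.** *Let the random vectors $X(t)$ be known after step $t$, and let $\sum_tE_t\|X(t)\|^2<\infty$ with probability one. Then $\sum_t\|X(t)\|^2$ and $\sum_t\big(X(t)-E_tX(t)\big)$ converge with probability one.*

*Proof.* For a positive integer $R$, let $\chi(t)$ be the indicator of the event $\sum_{k\le t}E_k\|X(k)\|^2\le R$. It is known before step $t$, so $E\sum_t\|\chi(t)X(t)\|^2\le R$. With $\chi X$ in place of $X$, the first series therefore has finite mean, and the partial sums of the second form a martingale bounded in $L^2$. On almost every run, some $R$ makes all $\chi(t)$ equal to one. ∎

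The $\boldsymbol{\theta}_l$ have unit length, so only the $\boldsymbol{\gamma}_l$ need attention. As Kaski (2000) observed, the components of $\boldsymbol{\gamma}_l$ have a constant sum, and very negative components drift upwards. The sum is constant because the components of $\boldsymbol{\psi}_l-\mathbf{e}_i$ add up to zero. We may take it to be zero, since a common shift of the components of $\boldsymbol{\gamma}_l$ changes neither $\boldsymbol{\psi}_l$ nor the steps. It then suffices to bound every $\gamma_{lm}$ from below. Moreover $\sum_ke^{\gamma_{lk}}\ge1$, so $\psi_{lm}\le e^{\gamma_{lm}}$.

Fix $l$ and $m$, and let $b(t)\in[-1,1]$ be the component of $\mathbf{h}(t)$ acting on $\gamma_{lm}$. By (2) and (3), its mean is

$$d(t)=E_tb(t)=\psi_{lm}\int y_l\,p(\mathbf{x})\,d\mathbf{x}-\int y_l\,p(c_m,\mathbf{x})\,d\mathbf{x}\ \le\ e^{\gamma_{lm}(t)}-\epsilon . \tag{6}$$

By the lemma, $M(t)=\sum_{k<t}\alpha(k)\big(b(k)-d(k)\big)$ converges with probability one. On such a run, choose $B$ with $|M(t)|\le B$ and $\alpha(t)\le B$ for all $t$.

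Now remove the noise from the iterate, as in the perturbed-state method (Kushner and Yin, 1997). The sequence $w(t)=\gamma_{lm}(t)+M(t)$ satisfies

$$w(t+1)=w(t)-\alpha(t)d(t).$$

If $w(t)\le\log\epsilon-B$, then $\gamma_{lm}(t)\le\log\epsilon$, and (6) gives $w(t+1)\ge w(t)$. Otherwise $w(t+1)\ge\log\epsilon-2B$, because $d(t)\le1$. By induction, $w(t)\ge\min\{w(1),\,\log\epsilon-2B\}$ for all $t$. Hence $\gamma_{lm}(t)$ is bounded below, which proves (i).

## 3 The steps follow the gradient up to convergent errors

Let $U$ be the open set on which no $\boldsymbol{\theta}_l$ vanishes. The normalized exponential has bounded derivatives and $f_l$ is linear in $\mathbf{x}$. So on compact subsets of $U$, the function $Q$ and its first two derivatives are bounded by a constant times $1+\|\mathbf{x}\|^2$. By (2) and dominated convergence, $C$ is twice continuously differentiable on $U$ and $\nabla C=E\nabla Q$.

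From $\partial y_j/\partial f_l=y_j(\delta_{jl}-y_l)$ and $\sum_jy_j=1$ we get

$$\frac{\partial Q}{\partial\boldsymbol{\theta}_l}=\sum_jy_jy_l\,\frac{\partial f_l}{\partial\boldsymbol{\theta}_l}\log\frac{\psi_{ji}}{\psi_{li}},\qquad\frac{\partial Q}{\partial\boldsymbol{\gamma}_l}=y_l(\boldsymbol{\psi}_l-\mathbf{e}_i).$$

These are the averages of the blocks of $\mathbf{h}$ over $J$ and $L$. Thus $E_t\mathbf{h}(t)=\mathbf{G}(t)$, where $\mathbf{G}(t)=\nabla C(\boldsymbol{\theta}(t))$. Rescaling $\boldsymbol{\theta}_L$ does not change $f_L$, and (ii) follows.

Next, write $-\alpha\mathbf{h}=-\alpha\mathbf{G}+\boldsymbol{\xi}$, which defines the noise $\boldsymbol{\xi}(t)$. At a unit vector $\boldsymbol{\theta}_l$, the derivative $\partial f_l/\partial\boldsymbol{\theta}_l$ is the projection of $\kappa\mathbf{x}$ orthogonal to $\boldsymbol{\theta}_l$. Therefore

$$\|\mathbf{G}(t)\|^2\le E_t\|\mathbf{h}(t)\|^2\le\kappa^2E\|\mathbf{x}\|^2\,\max_{j,m}\big(\log\psi_{jm}(t)\big)^2+2 ,$$

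and by (i) the right side is bounded on almost every run. The lemma thus applies to $\alpha\mathbf{h}$ and to $\alpha\mathbf{G}^T\mathbf{h}$. It shows that, with probability one,

$$\sum_t\|\alpha(t)\mathbf{h}(t)\|^2,\qquad\sum_t\boldsymbol{\xi}(t)\qquad\text{and}\qquad\sum_t\mathbf{G}(t)^T\boldsymbol{\xi}(t)\qquad\text{converge.} \tag{7}$$

Fix a run on which (i) and (7) hold. The rest of the proof is deterministic.

The orthogonality of $\mathbf{h}^L$ and $\boldsymbol{\theta}_L$ has two consequences. First,

$$\|\mathbf{g}\|=\sqrt{1+\|\alpha\mathbf{h}^L\|^2}-1\le\|\alpha\mathbf{h}\|^2,$$

so $\sum_t\mathbf{g}(t)$ converges as well. Second, all $\|\boldsymbol{\theta}_l\|\ge1$ on the segment from $\boldsymbol{\theta}(t)$ to $\boldsymbol{\theta}(t)-\alpha(t)\mathbf{h}(t)$. These segments are uniformly bounded by (i) and (7), so they lie in one compact set $S\subset U$. On $S$ the Hessian of $C$ is bounded and $\nabla C$ is uniformly continuous.

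## 4 The cost has a limit

By (ii), $C(\boldsymbol{\theta}(t+1))=C(\boldsymbol{\theta}(t)-\alpha(t)\mathbf{h}(t))$. Taylor's formula along the segment in $S$ gives

$$C(\boldsymbol{\theta}(t+1))-C(\boldsymbol{\theta}(t))+\alpha(t)\|\mathbf{G}(t)\|^2=\mathbf{G}(t)^T\boldsymbol{\xi}(t)+\mathcal{O}\big(\|\alpha(t)\mathbf{h}(t)\|^2\big),$$

with a constant that does not depend on $t$. This is the usual descent expansion (cf. Wu, 2026, Section 3.1). By (7), the right side is the general term of a convergent series. Summing, we find that

$$C(\boldsymbol{\theta}(t))+\sum_{k<t}\alpha(k)\|\mathbf{G}(k)\|^2$$

has a finite limit. Since $C\ge0$, the nondecreasing sum is bounded:

$$\sum_t\alpha(t)\|\mathbf{G}(t)\|^2<\infty . \tag{8}$$

Hence $C(\boldsymbol{\theta}(t))$ converges too, which is (iii).

## 5 The gradient vanishes in the limit

Each iterate is compared with the next one at which the gradient is small. Such a comparison is used for trust-region methods (Conn et al., 2000, Theorem 6.4.6), and the estimate below also underlies the lemma of Orabona (2020). Making the comparison at every $t$ removes the need for a second level, for subsequences and for a contradiction.

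Fix $\delta>0$, and let $\tau=\tau(t)$ be the first time $\tau\ge t$ with $\|\mathbf{G}(\tau)\|\le\delta$. It exists by (8), because $\sum_t\alpha(t)=\infty$. For $t\le k<\tau$ we have $\|\mathbf{G}(k)\|\le\|\mathbf{G}(k)\|^2/\delta$, so summing (4) gives

$$\|\boldsymbol{\theta}(\tau)-\boldsymbol{\theta}(t)\|\le\frac1\delta\sum_{k\ge t}\alpha(k)\|\mathbf{G}(k)\|^2+\Big\|\sum_{t\le k<\tau}\big(\boldsymbol{\xi}(k)+\mathbf{g}(k)\big)\Big\| .$$

As $t\to\infty$, the first term tends to zero by (8) and the second by Cauchy's criterion. Uniform continuity of $\nabla C$ on $S$ then gives $\mathbf{G}(t)-\mathbf{G}(\tau(t))\to0$, so $\limsup_t\|\mathbf{G}(t)\|\le\delta$. Since $\delta$ was arbitrary, (iv) holds and the theorem is proved. ∎

[^1]: The bound called $K_2$ there requires $E\|\mathbf{h}\|^2<\infty$. For $n,N,N_c\ge2$, finiteness at every $\boldsymbol{\theta}$ forces $E\|\mathbf{x}\|^2<\infty$. To see this, set all $\boldsymbol{\theta}_l$ equal to a unit vector $\mathbf{u}$, and let $\boldsymbol{\psi}_1$ and $\boldsymbol{\psi}_2$ differ in every component. Then $(J,L)=(2,1)$ has probability $N^{-2}$ for every $\mathbf{x}$, so (3) gives $E\|\mathbf{x}-(\mathbf{u}^T\mathbf{x})\mathbf{u}\|^2<\infty$. Two orthogonal choices of $\mathbf{u}$ give the claim.
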